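\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\title{Beyond Gaussian--Stein Variational Gradient Descent:\\ Which Families of Densities Does SVGD Preserve?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
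With a bilinear kernel, Stein variational gradient descent (SVGD) preserves the Gaussian family and reduces to an ODE. Liu, Ghosal, Balasubramanian and Pillai asked whether some other family plays this role for the RBF kernel, and how the Gaussian case generalizes. We prove that no finite-dimensional family does. Under standard growth conditions, every class of at least two densities that RBF-SVGD preserves has infinite Hausdorff dimension. The same holds for Mat\'ern and inverse multiquadric kernels. We then study arbitrary integrally strictly positive definite (ISPD) kernels. Any finite-dimensional family that such a kernel preserves is an exponential family. On the torus there is none. On $\R^d$, a preserved family that separates points has exactly $d$ parameters, so it cannot contain the isotropic Gaussians. Nevertheless, exactly solvable cases with ISPD kernels exist in every dimension, and they are governed by operator monotone functions. In a preserved one-parameter family the log-likelihood ratio must be an extended generalized gamma convolution in the sense of Thorin, and SVGD must coincide with the Fisher--Rao gradient flow. On the line we classify the separating families completely and give the kernel, which is unique up to scale, in closed form.
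\end{abstract}

\section{Introduction}

Stein variational gradient descent \citep{liu2016} approximates a target density $\rho^*$ on $\R^d$ by moving particles along a velocity field taken from the reproducing kernel Hilbert space of a kernel $K$. With many particles, their density solves
\begin{equation}\label{eq:svgd}
\dot\rho_t=\nabla\cdot\Bigl(\rho_t\int K(\cdot,y)\,\nabla\log\frac{\rho_t}{\rho^*}(y)\,\rho_t(y)\dif y\Bigr);
\end{equation}
see \citet{lu2019}. This equation is nonlinear and nonlocal, and its general theory proceeds by estimates. \citet{duncan2023} showed that for regular kernels the linearization has no spectral gap. \citet{banerjee2025} proved finite-particle rates for time averages in kernel Stein discrepancy, and \citet{chizat2026} proved local rates for Riesz kernels on the torus.

Much more is known when the equation closes on a parametric family. For $K(x,y)=x^\top y+1$, \citet{liu2023} showed that a Gaussian initializer with a Gaussian target stays Gaussian. From the resulting ODE they obtained linear convergence and propagation of chaos uniformly in time. For centered Gaussians with commuting covariances $\Sigma_0$ and $Q$, they found the explicit solution
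\begin{equation}\label{eq:gauss}
\Sigma_t^{-1}=e^{-2t}\Sigma_0^{-1}+(1-e^{-2t})Q^{-1}.
\end{equation}
\citet{steinli2025} treated generalized bilinear kernels, and \citet{bbk2026} obtained parametric rates, uniform in time, for further finite-rank systems.

All these kernels have finite rank, so they detect only finitely many features of the target \citep{liu2018}. The kernels used for sampling are instead integrally strictly positive definite (ISPD). In their discussion section, \citet{liu2023} asked for a submanifold $\cC$ of densities such that RBF-SVGD stays in $\cC$ whenever both the initializer and the target belong to $\cC$. Such a family would reduce the analysis to finite dimensions and would be a natural variational family for that kernel. We address three forms of this question:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Does the RBF kernel, or another standard kernel, preserve a finite-dimensional family?
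\item Can the Gaussian family be enlarged so that some ISPD kernel preserves it?
\item Does any ISPD kernel preserve a finite-dimensional family, and which families occur?
\end{enumerate}
The answers are no, no and yes. Table~\ref{tab:summary} gives an overview. Our contributions are the following.

\begin{itemize}[leftmargin=0.2in]
\item \textbf{\textit{Non-existence for standard kernels}:} An ISPD kernel can preserve only exponential families (Theorem~\ref{thm:exp}). Building on this, we answer (a) for all $d$ and any number of parameters, without assuming that $\cC$ is a manifold (Theorem~\ref{thm:rbf}). On the torus, no ISPD kernel preserves a finite-dimensional family (Theorem~\ref{thm:torus}).
\item \textbf{\textit{Rigidity of Gaussian--SVGD}:} A family that separates points and is preserved by an ISPD kernel has exactly $d$ parameters (Theorem~\ref{thm:dim}). No boundedness or translation invariance of the kernel is needed. This answers (b). We also show that only bilinear kernels preserve the Gaussian family (Corollary~\ref{cor:gauss}).
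\item \textbf{\textit{Exactly solvable ISPD kernels}:} For a preserved one-parameter exponential family, the Gram matrices of the SVGD velocities are the Loewner matrices of the mean function. This identifies the possible families and forces a solution of the form \eqref{eq:gauss} (Theorem~\ref{thm:thorin}). On the line the converse holds with an explicit kernel (Theorem~\ref{thm:line}). We obtain real-analytic ISPD examples in every dimension (Theorem~\ref{thm:sech}), which to our knowledge are the first.
\end{itemize}

\begin{table}[t]
\centering
\caption{Families with $1\le n<\infty$ parameters that are preserved by SVGD.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Kernel & Setting & Result\\
\midrule
Any & All Gaussians on $\R^d$ & Exactly the bilinear kernels [\ref{cor:gauss}]\\
RBF, Mat\'ern, inverse multiquadric & $\R^d$, growth conditions & None exists [\ref{thm:rbf}]\\
Any ISPD & Torus & None exists [\ref{thm:torus}]\\
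Any ISPD & $\R^d$, separating & Exponential, $n=d$ [\ref{thm:exp}, \ref{thm:dim}]\\
Any ISPD & $\R^d$, $n=1$ & Thorin class [\ref{thm:thorin}]; examples [\ref{thm:sech}]\\
Any ISPD & $\R$, separating & Classified [\ref{cor:line}]\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

All densities are smooth and positive. A kernel is a symmetric positive semidefinite function $K\in C^2(\R^d\times\R^d)$, and it does not depend on the current density or on the target. Let $\cH$ be the corresponding Hilbert space of $\R^d$-valued functions. Its elements are $C^1$ and satisfy
\begin{equation}\label{eq:rkhs}
|u(x)|\le\|u\|_\cH\,K(x,x)^{1/2},\qquad |\partial_iu(x)|\le\|u\|_\cH\,\bigl(\partial_{x_i}\partial_{y_i}K(x,x)\bigr)^{1/2}
\end{equation}
\citep[Section 4.3]{steinwart2008}. Put $w(x)=1+K(x,x)^{1/2}$. For a class $\cC$ of densities, let $\cE$ be the linear span of the constants and the log-likelihood ratios $\log(\rho/\rho')$ with $\rho,\rho'\in\cC$. The following integrability condition is in force throughout.

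\begin{assumption}\label{ass}
For all $\rho\in\cC$ and $f\in\cE$ we have $\int w\,(1+|\nabla f|)\,\rho\dif x<\infty$.
\end{assumption}

Define the velocity $u_\rho^f\in\cH$ and the operator $L_\rho$ by
\[
u_\rho^f=\int K(\cdot,y)\nabla f(y)\rho(y)\dif y,\qquad L_\rho f=-\frac1\rho\nabla\cdot(\rho\,u_\rho^f).
\]
Then $\langle v,u^f_\rho\rangle_\cH=\E_\rho[v\cdot\nabla f]$ for $v\in\cH$, and \eqref{eq:svgd} reads $\partial_t\log\rho_t=L_{\rho_t}\log(\rho^*/\rho_t)$.

\begin{definition}[ISPD kernel]
The kernel $K$ is ISPD if $\int K(\cdot,y)\sigma(y)\dif y\neq0$ for every nonzero $\sigma\in L^1(w\dif x)$.
\end{definition}

Bounded $c_0$-universal kernels have this property \citep{sriperumbudur2011}. They include the Gaussian RBF, Mat\'ern and inverse multiquadric kernels. Adding another kernel, for example a bilinear one, keeps the property.

\begin{definition}[Closed family]\label{def:closed}
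An $n$-parameter family is a class $\cC=\{\rho_\zeta:\zeta\in O\}$, with $O\subset\R^n$ open and connected and $n\ge1$, such that $\zeta\mapsto\rho_\zeta(x)$ is $C^1$ for each $x$ and the scores $\partial_{\zeta_i}\log\rho_\zeta$ are linearly independent modulo constants for each $\zeta$. It is closed for $K$ if $L_{\rho_\zeta}\log(\rho^*/\rho_\zeta)$ lies in the span of the scores at $\zeta$, for all $\zeta\in O$ and $\rho^*\in\cC$.
\end{definition}

In words, the right side of \eqref{eq:svgd} is tangent to $\cC$ for every target in $\cC$. Nothing is required for targets outside $\cC$.

\paragraph*{Exponential Families.} Let $h$ be a density and let $T=(T_1,\dots,T_n)$ be smooth functions that are linearly independent modulo constants. We write
\begin{equation}\label{eq:expfam}
\rho_\theta=e^{\theta\cdot T-\psi(\theta)}h,\qquad m_\theta=\nabla\psi(\theta)=\E_{\rho_\theta}[T],\qquad\theta\in\Theta,
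\end{equation}
where $\Theta\ni0$ is open and connected. The function $\psi$ is analytic and $\nabla^2\psi\succ0$. For $a\in\R^n$ we abbreviate $u_\theta^a=u_{\rho_\theta}^{a\cdot T}$.

\paragraph*{The Thorin Class.} Let a law on $\R$ have a finite cumulant generating function $\psi$ on an open interval $\Theta\ni0$. It belongs to the Thorin class if
\begin{equation}\label{eq:thorin}
\psi(\theta)=m_0\theta+\frac{\kappa\theta^2}{2}+\int\Bigl(-\log\Bigl(1-\frac\theta r\Bigr)-\frac\theta r\Bigr)\nu(\dif r),\qquad\theta\in\Theta,
\end{equation}
for some $\kappa\ge0$ and some positive measure $\nu$ on $\R\setminus\Theta$ with $\int r^{-2}\nu(\dif r)<\infty$. These are the extended generalized gamma convolutions of \citet{thorin1978} that have such exponential moments. They arise as limits of shifted sums and differences of independent gamma variables. Examples are the Gaussian, gamma, logistic, hyperbolic secant, Gumbel and inverse Gaussian laws \citep{bondesson1992}.

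\section{Closed Families for Standard Kernels}\label{sec:standard}

\subsection{From Closure to Exponential Families}

A bilinear kernel produces affine velocities, so it preserves the set of affine images of any density. ISPD kernels leave much less freedom.

\begin{theorem}[Closed families are exponential]\label{thm:exp}
If $K$ is ISPD, every closed $n$-parameter family has the form \eqref{eq:expfam}. For any kernel, the family \eqref{eq:expfam} is closed if and only if there are $n\times n$ matrices $A_\theta$ such that
\begin{equation}\label{eq:closure}
L_{\rho_\theta}(a\cdot T)=(A_\theta a)\cdot(T-m_\theta)\qquad\text{for all }\theta\in\Theta,\ a\in\R^n.
\end{equation}
In that case SVGD with target $\rho_{\theta^*}$ reduces to $\dot\theta_t=A_{\theta_t}(\theta^*-\theta_t)$, and
\begin{equation}\label{eq:gram}
\bigl\langle u_\theta^a,\,u_{\theta'}^{\theta'-\theta}\bigr\rangle_\cH=(A_\theta a)\cdot(m_{\theta'}-m_\theta)\qquad\text{for all }\theta,\theta'\in\Theta.
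\end{equation}
If $K$ is ISPD, each $A_\theta$ is invertible.
\end{theorem}

\subsection{Non-Existence}

For translation-invariant kernels we can allow completely arbitrary classes. Call $\cC$ \emph{invariant} if, for all $\rho_0,\rho^*\in\cC$, the solution of \eqref{eq:svgd} stays in $\cC$ as long as it exists. The solution meant here is the one given by the characteristic flow, which is constructed in the proof.

\begin{theorem}[RBF-SVGD]\label{thm:rbf}
Let $K(x,y)=k(x-y)$ be ISPD, with $k\in C^2_b(\R^d)$ and $k(x)\to0$ as $|x|\to\infty$. Let $q\ge0$. Let $\cC$ be a class of densities $e^{-V}$, each with a finite moment of order $2q$ and with $|\nabla V|+\|\nabla^2V\|=O((1+|x|)^q)$. Assume one of the following:
\begin{enumerate}[noitemsep,label=\textup{(\roman*)}]
\item $|x|^q(|k(x)|+|\nabla k(x)|)\to0$ as $|x|\to\infty$;
\item $q=1$, $|x||\nabla k(x)|\to0$, and each potential satisfies $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|^2>0$.
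\end{enumerate}
If $\cC$ is invariant and has at least two elements, then it has infinite Hausdorff dimension in the bounded Lipschitz metric. Moreover, $\cC$ cannot be a closed $n$-parameter family for any $n$.
\end{theorem}

The Gaussian RBF kernel and the $C^2$ Mat\'ern kernels satisfy (i) for every $q$. The inverse multiquadric kernels $(1+|x|^2)^{-\beta}$, $\beta>0$, satisfy the kernel condition in (ii). They also satisfy (i) with $q=0$, which covers heavy-tailed densities such as Student's $t$. The implied constants may vary over $\cC$. Infinite dimension in the bounded Lipschitz metric implies infinite dimension in total variation and in every Wasserstein distance.

The obstruction comes from the tails. In a finite-dimensional invariant class, every centered log-likelihood ratio $f-\E_\rho f$ is of the form $L_\rho g$. Under (i) this forces $f(x)\to\E_\rho f$ at infinity for every $\rho\in\cC$, although $\E_\rho f$ depends on $\rho$.

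A compact domain has no tails, but a different obstruction applies there to all ISPD kernels. The definitions above and Theorem~\ref{thm:exp} carry over to the torus without change.

\begin{theorem}[Torus]\label{thm:torus}
No ISPD kernel on the torus $\mathbb T^d$ has a closed $n$-parameter family.
\end{theorem}

\section{Beyond Standard Kernels}\label{sec:beyond}

\subsection{The Number of Parameters}

We return to $\R^d$ and allow unbounded kernels. A family is \emph{separating} if finitely many functions in $\cE$ form a smooth embedding of $\R^d$, that is, an immersion that is a homeomorphism onto its image. This holds whenever $\cE$ contains the coordinate functions.

\begin{theorem}[Separating families]\label{thm:dim}
If $K$ is ISPD, every closed separating family has exactly $d$ parameters, and its statistic $T$ is a diffeomorphism onto an open subset of $\R^d$.
\end{theorem}

The Gaussian family has $d(d+3)/2$ parameters. So the low rank of the kernel in Gaussian--SVGD cannot be avoided.

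\begin{corollary}[Rigidity of Gaussian--SVGD]\label{cor:gauss}
No closed family of an ISPD kernel contains all isotropic Gaussians. The family of all Gaussians is closed for a kernel $K$ if and only if $K(x,y)=(1,x)^\top B\,(1,y)$ for some matrix $B\succeq0$.
\end{corollary}

The first statement covers, for instance, the sum of a bilinear and a Mat\'ern kernel used by \citet{banerjee2025}.

\subsection{One-Parameter Families}

When $n=1$, the right side of \eqref{eq:gram} gives a divided difference of the mean function, while the left side gives a Gram matrix. Functions with positive semidefinite matrices of divided differences are exactly the operator monotone functions of \citet{loewner1934}. This leads to the next result.

\begin{theorem}[Closure forces the Thorin class]\label{thm:thorin}
Let $d\ge1$, let $K$ be any kernel, and let \eqref{eq:expfam} be closed with $n=1$. Then $A_\theta$ equals a constant $\lambda\ge0$. For every initializer $\rho_{\theta_0}$ and target $\rho_{\theta^*}$, equation \eqref{eq:svgd} has the global solution $\rho_{\theta_t}$ with
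\begin{equation}\label{eq:solution}
\theta_t=e^{-\lambda t}\theta_0+(1-e^{-\lambda t})\theta^*.
\end{equation}
If $\lambda>0$, the law of $T$ under $h$ belongs to the Thorin class. If $K$ is ISPD, then $\lambda>0$, the measure $\nu$ in \eqref{eq:thorin} has infinite support, and $\E_h[e^{\theta T}]=\infty$ for some real $\theta$.
\end{theorem}

The curve \eqref{eq:solution} is the geometric interpolation between initializer and target, which is the Fisher--Rao gradient flow of the KL divergence run at speed $\lambda$ \citep[see][]{domingo2023}. In particular $\KL(\rho_{\theta_t}\,\|\,\rho_{\theta^*})=O(e^{-2\lambda t})$, at a rate that does not depend on the target. The one-dimensional case of \eqref{eq:gauss} is the instance with $T(x)=x^2$ and $\lambda=2$. There $T$ has a gamma law and $\nu$ is a single atom.

\begin{corollary}[Growth of the kernel]\label{cor:growth}
Let $h=e^{-V}$ satisfy $V\to\infty$, $\int h^{1/2}<\infty$ and $|x||\nabla V|=O(V)$ at infinity. Let $K$ be ISPD, with $K(x,x)=o(|x|^2)$ and with $\nabla_x\cdot\nabla_yK(x,x)$ bounded. Then $h$ lies in no closed one-parameter family.
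\end{corollary}

We now turn to the converse. Let $d=n=1$, suppose $T'\ne0$ everywhere, and let $p$ be the density of $T$ under $h$, extended by zero outside the range of $T$. Define
\begin{equation}\label{eq:kernel}
P(z,z')=\int_0^\infty\bigl(|z-z'|+2s\bigr)\,p(z\vee z'+s)\,p(z\wedge z'-s)\dif s,\qquad K_{h,T}(x,y)=\frac{P(T(x),T(y))}{h(x)h(y)}.
\end{equation}

\begin{theorem}[The kernel of a family on the line]\label{thm:line}
In this setting, the family is closed for a kernel $K$ if and only if $K=\lambda K_{h,T}$ almost everywhere for some $\lambda\ge0$. The function $K_{h,T}$ is positive semidefinite on bounded, compactly supported test functions if and only if $p$ belongs to the Thorin class. In that case, for almost all $(z,z')$,
\begin{equation}\label{eq:features}
P(z,z')=\kappa\,p(z)p(z')+\int p_r(z)p_r(z')\,\nu(\dif r),\qquad p_r(z)=\int_0^\infty e^{-|r|s}p(z-s\operatorname{sgn}r)\dif s.
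\end{equation}
\end{theorem}

Theorems~\ref{thm:exp}, \ref{thm:dim}, \ref{thm:thorin} and \ref{thm:line} together give a classification.

\begin{corollary}[Classification on the line]\label{cor:line}
Let $K$ be an ISPD kernel on $\R$. A separating family is closed for $K$ if and only if it is a one-parameter exponential family with $T'\neq0$ and $K$ is a positive multiple of $K_{h,T}$. The law of $T$ is then in the Thorin class, and $\nu$ has infinite support.
\end{corollary}

Formula \eqref{eq:kernel} gives kernels of rank one for Gaussian and gamma laws. The next theorem shows that it also produces ISPD kernels. The family is the hyperbolic secant exponential family of \citet{morris1982}.

\begin{theorem}[An exactly solvable ISPD kernel]\label{thm:sech}
The kernel
\begin{equation}\label{eq:sech}
K_1(x,y)=\cosh x\,\cosh y\int_{|x-y|}^\infty\frac{s\dif s}{\cosh(x+y)+\cosh s}
\end{equation}
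on $\R$ is real-analytic and ISPD, with $K_1(x,x)=O(1+x^2)$. The family
\[
\rho_\theta(x)=\frac{\cos(\pi\theta/2)}{\pi}\,\frac{e^{\theta x}}{\cosh x},\qquad|\theta|<1,
\]
is closed for $K_1$, and \eqref{eq:solution} holds with $\lambda=1$. For every $d\ge2$ there is also a real-analytic ISPD kernel on $\R^d$ with $K(x,x)=O(1+|x|^2)$ that has a closed one-parameter family.
\end{theorem}

Thus closure occurs at the same order of growth as for the bilinear kernel, the first order not excluded by Corollary~\ref{cor:growth}.

\section{Discussion}

\paragraph*{Other Related Works.} The closest results are the finite-rank ones of \citet{liu2018}, \citet{liu2023}, \citet{steinli2025} and \citet{bbk2026}. Further examples follow from these by a change of variables \citep{wang2019}, but such a change keeps the rank finite. \citet{carrillo2024} obtained exponential convergence from a Stein log-Sobolev inequality, for kernels of low regularity. The exponential rate in \eqref{eq:solution} holds only inside the family, so it is consistent with the absence of a spectral gap for smooth kernels \citep{duncan2023}.

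Several of our tools are classical. Finite-dimensional closure is known to force exponential families in filtering \citep{sawitzki1981}, in the spirit of the Darmois--Koopman--Pitman theorem. The description of generalized gamma convolutions by Pick functions is developed in \citet{bondesson1992}. The proof of Theorem~\ref{thm:line} uses the Stein kernel identity \citep{stein1986}. We are not aware of an earlier link between SVGD and Loewner's theorem or the Thorin class.

\paragraph*{Remaining Cases.} We do not have a full classification for general ISPD kernels on $\R^d$. Outside the hypotheses of Theorem~\ref{thm:rbf}, two cases remain open: separating families with $n=d\ge2$, and non-separating families with $n\ge2$. Identity \eqref{eq:gram} holds in both. We have also not treated matrix-valued kernels or kernels that adapt to the current density, as with the median heuristic.

\section{Conclusion}

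The reduction behind Gaussian--SVGD has no counterpart for the RBF kernel, and no ISPD kernel preserves a finite-dimensional enlargement of the Gaussian family. Exact solvability is still possible with ISPD kernels. With one parameter it is tied to the Thorin class, and the dynamics is always geometric interpolation at a constant rate. The kernels \eqref{eq:kernel} therefore offer infinite-rank test cases in which the mean-field solution is known at all times. It would be interesting to know whether their particle systems follow that solution uniformly in time.

\begin{thebibliography}{99}\small
\bibitem[Balasubramanian et~al.(2026)]{bbk2026} K.~Balasubramanian, S.~Banerjee and A.~Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.
\bibitem[Banerjee et~al.(2025)]{banerjee2025} S.~Banerjee, K.~Balasubramanian and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{ICLR}, 2025. arXiv:2409.08469.
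\bibitem[Bondesson(1992)]{bondesson1992} L.~Bondesson. \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer, 1992.
\bibitem[Carrillo et~al.(2024)]{carrillo2024} J.~A. Carrillo, J.~Skrzeczkowski and J.~Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv preprint, 2024.
\bibitem[Chizat et~al.(2026)]{chizat2026} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
\bibitem[Domingo-Enrich and Pooladian(2023)]{domingo2023} C.~Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback--Leibler divergence along its Fisher--Rao gradient flow. \emph{Transactions on Machine Learning Research}, 2023.
\bibitem[Donoghue(1974)]{donoghue1974} W.~F. Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.
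\bibitem[Duncan et~al.(2023)]{duncan2023} A.~Duncan, N.~N\"usken and L.~Szpruch. On the geometry of Stein variational gradient descent. \emph{Journal of Machine Learning Research}, 24, 2023.
\bibitem[Liu and Wang(2016)]{liu2016} Q.~Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem[Liu and Wang(2018)]{liu2018} Q.~Liu and D.~Wang. Stein variational gradient descent as moment matching. \emph{NeurIPS}, 2018.
\bibitem[Liu et~al.(2023)]{liu2023} T.~Liu, P.~Ghosal, K.~Balasubramanian and N.~S. Pillai. Towards understanding the dynamics of Gaussian--Stein variational gradient descent. \emph{NeurIPS}, 2023. arXiv:2305.14076.
\bibitem[L\"owner(1934)]{loewner1934} K.~L\"owner. \"Uber monotone Matrixfunktionen. \emph{Mathematische Zeitschrift}, 38:177--216, 1934.
\bibitem[Lu et~al.(2019)]{lu2019} J.~Lu, Y.~Lu and J.~Nolen. Scaling limit of the Stein variational gradient descent: The mean field regime. \emph{SIAM Journal on Mathematical Analysis}, 51:648--671, 2019.
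\bibitem[Morris(1982)]{morris1982} C.~N. Morris. Natural exponential families with quadratic variance functions. \emph{Annals of Statistics}, 10:65--80, 1982.
\bibitem[Sawitzki(1981)]{sawitzki1981} G.~Sawitzki. Finite dimensional filter systems in discrete time. \emph{Stochastics}, 5:107--114, 1981.
\bibitem[Sriperumbudur et~al.(2011)]{sriperumbudur2011} B.~K. Sriperumbudur, K.~Fukumizu and G.~R.~G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{Journal of Machine Learning Research}, 12:2389--2410, 2011.
\bibitem[Stein(1986)]{stein1986} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem[Stein and Li(2025)]{steinli2025} V.~Stein and W.~Li. Towards understanding accelerated Stein variational gradient flow: Analysis of generalized bilinear kernels for Gaussian target distributions. arXiv:2509.04008, 2025.
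\bibitem[Steinwart and Christmann(2008)]{steinwart2008} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem[Thorin(1978)]{thorin1978} O.~Thorin. An extension of the notion of a generalized $\Gamma$-convolution. \emph{Scandinavian Actuarial Journal}, 141--149, 1978.
\bibitem[Wang et~al.(2019)]{wang2019} D.~Wang, Z.~Tang, C.~Bajaj and Q.~Liu. Stein variational gradient descent with matrix-valued kernels. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:standard}}

We use two elementary facts repeatedly.
\begin{enumerate}[label=(F\arabic*)]
\item If $v$ is a $C^1$ vector field and both $v$ and $\nabla\cdot v$ are integrable, then $\int\nabla\cdot v=0$. This follows by testing with cutoff functions.
\item In a finite-dimensional space of functions, the coordinates of an element are linear combinations of finitely many of its values. Membership in the space is therefore a set of linear relations, each among finitely many values. So membership is preserved by pointwise limits, and by integration or analytic continuation in a parameter.
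\end{enumerate}

\begin{lemma}\label{lem:inj}
If $K$ is ISPD, $\rho\in\cC$, $f\in\cE$ and $L_\rho f=0$, then $f$ is constant.
\end{lemma}

\begin{proof}
Put $u=u_\rho^f$ and $\chi_M(s)=M\tanh(s/M)$. The field $\chi_M(f)\rho u$ has divergence $\chi_M'(f)\rho\,u\cdot\nabla f$. Both are integrable by \eqref{eq:rkhs} and Assumption~\ref{ass}. Applying (F1) and letting $M\to\infty$ gives $\|u\|_\cH^2=\E_\rho[u\cdot\nabla f]=0$. Since $K$ is ISPD, $\rho\nabla f=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $K$ be ISPD and fix $h\in\cC$. The functions $\log(\rho^*/h)$, $\rho^*\in\cC$, span $\cE$ modulo constants. By closure and Lemma~\ref{lem:inj}, $L_h$ maps $\cE/\R$ injectively into the $n$-dimensional span of the scores. Hence $\dim\cE/\R\le n$. By (F2) the scores belong to $\cE$, so $\dim\cE/\R=n$.

Choose a basis $1,T_1,\dots,T_n$ of $\cE$. Then $\rho_\zeta\propto e^{\theta(\zeta)\cdot T}h$. The map $\zeta\mapsto\theta(\zeta)$ is $C^1$ by (F2), and its Jacobian is invertible because the scores are independent modulo constants. Its image $\Theta$ is therefore open and connected. This gives \eqref{eq:expfam}.

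The scores of \eqref{eq:expfam} span the functions $b\cdot(T-m_\theta)$, $b\in\R^n$, and the vectors $\theta^*-\theta$ span $\R^n$. So for any kernel closure is equivalent to \eqref{eq:closure}, and the ODE follows. For ISPD kernels, Lemma~\ref{lem:inj} shows that $A_\theta$ is injective.

Finally, put $u=u_\theta^a$. By \eqref{eq:closure},
\[
\nabla\cdot(\rho_{\theta'}u)=\rho_{\theta'}\Bigl(u\cdot\nabla\bigl((\theta'-\theta)\cdot T\bigr)-(A_\theta a)\cdot(T-m_\theta)\Bigr).
\]
The field $\rho_{\theta'}u$ and both terms on the right are integrable, so (F1) gives \eqref{eq:gram}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbf}]
We first construct the flow. Fix $\rho\in\cC$ and a target $\rho^*=e^{-V^*}\in\cC$. For $Y\in C_b(\R^d;\R^d)$ write $X=\mathrm{id}+Y$ and set
\[
\mathcal F_{\rho^*}(Y)(x)=-\int\Bigl(\nabla k\bigl(X(x)-X(y)\bigr)+k\bigl(X(x)-X(y)\bigr)\nabla V^*(X(y))\Bigr)\rho(y)\dif y.
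\]
By the growth and moment assumptions, $\mathcal F_{\rho^*}$ is Lipschitz on bounded subsets of $C_b$. So $\dot Y_t=\mathcal F_{\rho^*}(Y_t)$ with $Y_0=0$ has a unique maximal solution, and the solution of \eqref{eq:svgd} is $\rho_t=(X_t)_\#\rho$. Starting the same ODE from another $Y$ gives the solution with initializer $(\mathrm{id}+Y)_\#\rho$. Integration by parts shows that $\mathcal F_{\rho^*}(0)=u_\rho^f$ for $f=\log(\rho^*/\rho)$.

Suppose that $\cC$ is invariant, has finite Hausdorff dimension and has at least two elements.

\textbf{Step I.} The space $\cE$ is finite-dimensional. Let $\rho_1^*,\dots,\rho_N^*\in\cC$ be such that the functions $f_j=\log(\rho_j^*/\rho)$ are independent modulo constants. By Lemma~\ref{lem:inj} the functions $\nabla\cdot(\rho u_\rho^{f_j})$ are independent. Hence there are $\varphi_1,\dots,\varphi_N\in C_c^\infty$ with $\E_\rho[\nabla\varphi_i\cdot u_\rho^{f_j}]=\delta_{ij}$.

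For small $\tau\in[0,\infty)^N$, start from $\rho$ and run SVGD toward $\rho_1^*$ for time $\tau_1$, then toward $\rho_2^*$ for time $\tau_2$, and so on. The result $\rho^\tau=(\mathrm{id}+Y^\tau)_\#\rho$ lies in $\cC$. The displacement $Y^\tau$ is continuous in $\tau$ and equals $\sum_j\tau_ju_\rho^{f_j}+O(|\tau|^2)$ in $C_b$. Therefore
\[
G(\tau):=\bigl(\E_{\rho^\tau}\varphi_i-\E_\rho\varphi_i\bigr)_{i\le N}=\tau+O(|\tau|^2).
\]
For small $\epsilon$ and $z\in[2\epsilon,3\epsilon]^N$, the continuous map $\tau\mapsto z+\tau-G(\tau)$ sends $[\epsilon,4\epsilon]^N$ into itself. By Brouwer's theorem $z$ is a value of $G$. So a Lipschitz image of $\cC$ contains an $N$-dimensional cube, and $N$ is at most the Hausdorff dimension of $\cC$.

\textbf{Step II.} For every $\rho\in\cC$ and $f\in\cE$ there is $g\in\cE$ with
\begin{equation}\label{eq:onto}
f-\E_\rho f=L_\rho g.
\end{equation}
The velocity $v_t$ of the flow from $\rho$ toward $\rho^*$ is $C^1$ in space. For small $t$, both $v_t$ and its gradient are bounded and jointly continuous. Thus $X_t$ is a diffeomorphism and
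\[
\log\rho_t(X_t(x))=\log\rho(x)-\int_0^t(\nabla\cdot v_s)(X_s(x))\dif s.
\]
It follows that $t^{-1}\log(\rho_t/\rho)\to L_\rho\log(\rho^*/\rho)$ pointwise as $t\downarrow0$. By invariance and (F2), $L_\rho\cE\subset\cE$. By Lemma~\ref{lem:inj}, $L_\rho\cE$ has codimension one in $\cE$. Its elements are $O((1+|x|)^q)$, so by (F1) they have mean zero under $\rho$. Hence $\cE=L_\rho\cE\oplus\R$, which proves \eqref{eq:onto}.

If instead $\cC$ is a closed $n$-parameter family, \eqref{eq:onto} follows from Theorem~\ref{thm:exp}. It remains to derive a contradiction from \eqref{eq:onto}.

\textbf{Step III.} Take distinct densities $\rho_i=e^{-V_i}\in\cC$, $i=0,1$. Put $f=V_0-V_1$ and $\mu_i=\E_{\rho_i}f$. Then
\[
\mu_1-\mu_0=\KL(\rho_1\|\rho_0)+\KL(\rho_0\|\rho_1)>0.
\]
By \eqref{eq:onto} there are $g_i\in\cE$ with
\begin{equation}\label{eq:tail}
f-\mu_i=u_i\cdot\nabla V_i-\nabla\cdot u_i,\qquad u_i=k*\sigma_i,\quad\sigma_i=\rho_i\nabla g_i.
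\end{equation}
The moment assumption gives $\int(1+|y|)^q|\sigma_i(y)|\dif y<\infty$.

Assume (i). The inequality $1+|x|\le(1+|x-y|)(1+|y|)$ and dominated convergence show that $(1+|x|)^q(|u_i|+|\nabla\cdot u_i|)\to0$ at infinity. By \eqref{eq:tail}, $f$ tends to both $\mu_0$ and $\mu_1$. This is a contradiction.

\textbf{Step IV.} Assume (ii). Now $\sigma_i$ has moments of all orders. By the mean value theorem, $|x|\,|k(x-y)-k(x)|\le C|y|(1+|y|)$, and the left side tends to zero as $|x|\to\infty$ for each $y$. With $c_i=\int\sigma_i$, dominated convergence gives $u_i(x)=k(x)c_i+o(1/|x|)$ and $\nabla\cdot u_i=o(1)$. So \eqref{eq:tail} becomes
\[
f-\mu_i=k\,c_i\cdot\nabla V_i+o(1).
\]
In particular $f=o(|x|)$. Subtracting the two equations and using $V_1=V_0-f$, we find
\[
k\,\bigl((c_0-c_1)\cdot\nabla V_0+c_1\cdot\nabla f\bigr)\to\mu_1-\mu_0>0.
\]
Thus $k$ has no zeros outside some ball. Being continuous and even, it has constant sign there. Since $k\to0$, there are vectors $b,c$ with $b\cdot\nabla V_0+c\cdot\nabla f\to+\infty$.

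Choose a unit vector $e$ with $b=-|b|e$. For $|x-Re|\le\delta R$ and large $R$, the assumptions on $V_0$ give constants $\alpha,C>0$ with
\[
e\cdot\nabla V_0(x)\ge\frac{x\cdot\nabla V_0(x)}{R}-\delta|\nabla V_0(x)|\ge\bigl(\alpha(1-\delta)^2-C\delta\bigr)R.
\]
Fix $\delta\in(0,1/2)$ so that the last expression is positive. For large $R$ we then have $b\cdot\nabla V_0\le0$, and hence $c\cdot\nabla f\ge1$, on this ball. So $c\ne0$ and $f$ oscillates by at least $\delta R/|c|$ on the ball. This contradicts $f=o(|x|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Suppose a closed family exists. It has the form \eqref{eq:expfam}, and $\rho_\theta$ is defined for all $\theta\in\R^n$ because $T$ is bounded. By analyticity and (F2), $L_{\rho_\theta}(a\cdot T)\in\cE$ for all $\theta$. This function has mean zero under $\rho_\theta$. Thus \eqref{eq:closure} and \eqref{eq:gram} hold on all of $\R^n$, with $A_\theta$ smooth.

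Run SVGD with target $h$, so that $\dot\theta=-A_\theta\theta$. The velocity is
\[
v_\theta=-u_\theta^\theta=\int\bigl(\nabla_yK(\cdot,y)+K(\cdot,y)\nabla\log h(y)\bigr)\rho_\theta(y)\dif y,
\]
which is bounded in $C^1$ uniformly in $\theta$. We make three observations, with positive constants independent of $\theta$.

First, along characteristics $\log(\rho_{\theta_t}/h)$ has derivative $-h^{-1}\nabla\cdot(hv_{\theta_t})$, which is bounded. So the oscillation $\max\theta_t\cdot T-\min\theta_t\cdot T$ changes at a bounded rate. This oscillation is a norm of $\theta_t$. Hence the solution is global, and if $|\theta_0|=R$ is large, then $|\theta_t|\ge1$ for $0\le t\le c_1R$.

Second, \eqref{eq:gram} and the invertibility of $A_0$ give $\|v_\theta\|_\cH\ge c|m_\theta-m_0|$. For a unit vector $e$, the function $s\mapsto e\cdot(m_{se}-m_0)$ is strictly increasing. By compactness of the sphere, $\|v_\theta\|_\cH^2\ge c_2$ for $|\theta|\ge1$.

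Third, $T$ is Lipschitz. Integrating over a ball of radius of order $(1+|\theta|)^{-1}$ around a maximizer of $\theta\cdot T$ gives $e^{\psi(\theta)}\ge c(1+|\theta|)^{-d}e^{\max\theta\cdot T}$. Therefore $\KL(\rho_\theta\|h)\le C\log(2+|\theta|)$.

Since $\frac{\dif}{\dif t}\KL(\rho_{\theta_t}\|h)=-\|v_{\theta_t}\|_\cH^2$, these observations give $c_1c_2R\le C\log(2+R)$ for all large $R$. This is impossible.
\end{proof}

\section{Proofs for Section~\ref{sec:beyond}}

A continuous function on $U\times U$ has \emph{finite rank} if it is a finite sum $\sum_\ell a_\ell(x)b_\ell(y)$. Equivalently, its sections in $x$ span a finite-dimensional space. The factors can be taken to be linear combinations of sections, so they are as smooth as the function. Hence finite rank is preserved by sums, by products and by differentiation of $C^1$ functions. We write $G\equiv G'$ if $G-G'$ has finite rank.

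An ISPD kernel cannot have finite rank on $U\times U$ for a nonempty open set $U$. Otherwise some nonzero $\sigma\in C_c(U)$ is orthogonal to all the factors, and then $\|\int K(\cdot,y)\sigma(y)\dif y\|^2=\iint K\sigma\sigma=0$.

\begin{lemma}\label{lem:two}
Let $g=(g_1,g_2):U\to\R^2$ be a submersion. If $K(x,y)(g_i(x)-g_i(y))\equiv0$ on $U\times U$ for $i=1,2$, then $K$ has finite rank on $U'\times U'$ for some nonempty open $U'\subset U$.
\end{lemma}

\begin{proof}
Write $N_i=K(x,y)(g_i(x)-g_i(y))$. Among the finitely many factors of $N_1$ and $N_2$, choose a maximal subfamily $(e_\alpha)$ that is linearly independent over the polynomials in $g_1,g_2$. By maximality there is a nonzero polynomial $Q$ such that $Q(g)$ times each factor is a combination of the $e_\alpha$ with polynomial coefficients. So there are polynomials $c^i_{\alpha\beta}$ in four variables with
\[
Q(g(x))\,Q(g(y))\,N_i(x,y)=\sum_{\alpha,\beta}c^i_{\alpha\beta}\bigl(g(x),g(y)\bigr)\,e_\alpha(x)e_\beta(y).
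\]
Coefficients in such an expansion are unique, as one sees by applying independence first in $x$ and then in $y$. The identity $N_1\,(g_2(x)-g_2(y))=N_2\,(g_1(x)-g_1(y))$ therefore gives
\[
c^1_{\alpha\beta}(z,z')\,(z_2-z_2')=c^2_{\alpha\beta}(z,z')\,(z_1-z_1').
\]
Thus $z_1-z_1'$ divides every $c^1_{\alpha\beta}$. After division, $Q(g(x))Q(g(y))K(x,y)$ agrees with a continuous function of finite rank on the dense set where $g_1(x)\ne g_1(y)$, and hence everywhere. Since $g$ is an open map, $U'=\{Q(g)\ne0\}$ is nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By Theorem~\ref{thm:exp} the family is exponential. Some affine function of $T$ is an embedding, so $T$ itself is an embedding and $n\ge d$.

\textbf{Step I.} We replace exponentials by test functions. For $f\in\cE$ and a function $\varphi$ on $\R^n$, consider
\begin{equation}\label{eq:test}
x\mapsto\int\Bigl(\varphi(T(y))\bigl(\nabla_xK+K\nabla\log h(x)\bigr)+K\sum_{j=1}^n\partial_j\varphi(T(y))\nabla T_j(x)\Bigr)\cdot\nabla f(y)\,h(y)\dif y,
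\end{equation}
where $K=K(x,y)$. For $\varphi(z)=e^{\theta\cdot z}$ with $\theta\in\Theta$, this equals $-e^{\psi(\theta)}L_{\rho_\theta}f$ and so belongs to $\cE$. By \eqref{eq:rkhs} and Assumption~\ref{ass}, the integral is holomorphic in $\theta\in\mathbb C^n$ when $\operatorname{Re}\theta$ is near zero. By (F2) it belongs to $\cE$ for purely imaginary $\theta$. By Fourier inversion, \eqref{eq:test} belongs to $\cE$ for every $\varphi\in C_c^\infty(\R^n)$.

\textbf{Step II.} We localize. Fix a point of $\R^d$. After reordering, $T_1,\dots,T_d$ are coordinates on a connected neighborhood $U$ of that point. Write $z$ and $z'$ for the coordinates of $x$ and $y$, and $p$ for the density of $h$ in these coordinates. For $b>d$ we have $T_b=F_b(z)$ on $U$. From now on the indices $i,j$ run from $1$ to $d$. Put
\[
M_{ji}=p(z)p(z')\,\nabla T_j(x)\cdot\nabla T_i(y),\qquad D_j=\partial_{z_j}-\partial_{z_j'}.
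\]
The matrix $M$ is the product of an invertible matrix depending on $x$ and one depending on $y$. So the entries of $M$ and of $M^{-1}$ have finite rank.

Since $T$ is an embedding, $U=T^{-1}(W)$ for an open set $W\subset\R^n$. Take $\varphi\in C_c^\infty(W)$ and $x\in U$. After multiplication by $p(z)$, expression \eqref{eq:test} becomes
\[
\int\sum_{i,j}\Bigl(\varphi\,\partial_{z_j}(KM_{ji})+\Bigl(\partial_j\varphi+\sum_{b>d}\partial_b\varphi\;\partial_jF_b(z)\Bigr)KM_{ji}\Bigr)\partial_if(z')\dif z',
\]
with $\varphi$ and its derivatives evaluated at $T(y)$.

Let $\chi$ be a test function of the first $d$ coordinates, and fix $F=F_b$. Near the part of $T(U)$ that lies over $\supp\chi$, we may take $\varphi=\chi\cdot(z_b-F)$ or $\varphi=\chi$. In the first case take $f=T_i$. In the second case integrate by parts in $z'$. Letting $\chi$ tend to a point mass shows that, for each $z'$, the following functions of $z$ belong to the finite-dimensional space $p\,\cE|_U$:
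\begin{gather}
K\sum_j\bigl(\partial_jF(z)-\partial_jF(z')\bigr)M_{ji},\qquad 1\le i\le d,\label{eq:normal}\\
\sum_{i,j}D_j\bigl(KM_{ji}\,\partial_if(z')\bigr),\qquad f\in\cE.\label{eq:tangent}
\end{gather}

Multiplying \eqref{eq:normal} by $M^{-1}$ gives
\begin{equation}\label{eq:r1}
K\bigl(\partial_jF(z)-\partial_jF(z')\bigr)\equiv0\qquad\text{for all }j.
\end{equation}
Taking $f=T_i$ in \eqref{eq:tangent} gives $\sum_jD_j(KM_{ji})\equiv0$. Multiplying by $M^{-1}$, we get
\begin{equation}\label{eq:r2}
D_jK\equiv K\,\Gamma_j\qquad\text{for some }\Gamma_j\text{ of finite rank}.
\end{equation}
Taking $f=T_b$ in \eqref{eq:tangent} and using $\sum_jD_j(KM_{ji})\equiv0$ gives
\begin{equation}\label{eq:r3}
K\sum_{i,j}M_{ji}\,\partial_i\partial_jF(z')\equiv0.
\end{equation}

\textbf{Step III.} We show that $F$ is affine. If $\nabla^2F$ has rank at least two somewhere, then two partial derivatives of $F$ form a submersion on an open set. By \eqref{eq:r1} and Lemma~\ref{lem:two}, $K$ has finite rank on some $U'\times U'$, which is impossible.

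Suppose that $\nabla^2F$ has rank at most one and does not vanish identically. Then $\partial_\ell^2F\ne0$ on an open set for some $\ell$. We work on that set and put $g=\partial_\ell F$, so that $\partial_i\partial_jF=\partial_ig\,\partial_jg/\partial_\ell g$. By \eqref{eq:r3},
\begin{equation}\label{eq:r4}
K\sum_{i,j}M_{ji}\,\partial_jg(z')\,\partial_ig(z')\equiv0.
\end{equation}
By \eqref{eq:r1} we have $K(g(z)-g(z'))\equiv0$. Apply $D_j$ to this relation. By \eqref{eq:r2}, the term $(D_jK)(g(z)-g(z'))$ has finite rank, so
\[
K\bigl(\partial_jg(z)+\partial_jg(z')\bigr)\equiv0.
\]
We may therefore replace $\partial_jg(z')$ by $-\partial_jg(z)$ in \eqref{eq:r4}. Regarding $g$ as a function of $x$ and using the chain rule, we obtain
\[
\sum_{a=1}^d\partial_{x_a}g(x)\,K(x,y)\,\partial_{y_a}g(y)\equiv0.
\]
Each summand is a positive semidefinite kernel, so each has finite rank. Some $\partial_{x_a}g$ is nonzero on an open set $U'$, and then $K$ has finite rank on $U'\times U'$. This is again impossible.

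Thus every $F_b$ is affine. So $T(\R^d)$ lies locally in an affine $d$-plane, and by connectedness it does so globally. Since $1,T_1,\dots,T_n$ are independent, $n=d$. An embedding between spaces of equal dimension is a diffeomorphism onto an open set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
If $\cC$ contains the isotropic Gaussians, then $\cE$ contains $x_1,\dots,x_d$ and $|x|^2$. The family is separating with $n\ge d+1$, which Theorem~\ref{thm:dim} excludes.

Now let the family of all Gaussians be closed for $K$. Steps I and II above use only \eqref{eq:closure}, and they apply with $U=\R^d$, $z=x$ and $F=x_1^2$. By \eqref{eq:normal} with $i=1$, the function $x\mapsto K(x,y)(x_1-y_1)$ is a polynomial of degree at most two. It vanishes on $\{x_1=y_1\}$, so $K$ is affine in $x$. Symmetry and positivity give the stated form. Conversely, for such a kernel $u_\rho^f$ is affine. For Gaussian $\rho$, the function $L_\rho f$ is then a polynomial of degree at most two with mean zero, which is \eqref{eq:closure}.
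\end{proof}

We use Loewner's theorem in the following form \citep{loewner1934,donoghue1974}. For a real $C^1$ function $m$ on an open interval $\Theta\ni0$, let $m[\theta,\theta']=(m(\theta')-m(\theta))/(\theta'-\theta)$, with $m[\theta,\theta]=m'(\theta)$. The kernel $m[\cdot,\cdot]$ is positive semidefinite if and only if
\begin{equation}\label{eq:pick}
m(\theta)=m(0)+\kappa\theta+\int\Bigl(\frac1{r-\theta}-\frac1r\Bigr)\nu(\dif r)
\end{equation}
with $\kappa$ and $\nu$ as in \eqref{eq:thorin}. In that case
\begin{equation}\label{eq:loewner}
m[\theta,\theta']=\kappa+\int\frac{\nu(\dif r)}{(r-\theta)(r-\theta')}.
\end{equation}
For $m=\psi'$, the representations \eqref{eq:pick} and \eqref{eq:thorin} are equivalent.

\begin{proof}[Proof of Theorem~\ref{thm:thorin}]
Write $u_\theta=u_\theta^1$ and $m=\psi'$. For $\theta\ne\theta'$, identity \eqref{eq:gram} says $\langle u_\theta,u_{\theta'}\rangle_\cH=A_\theta\,m[\theta,\theta']$. The left side is symmetric, and $m[\theta,\theta']$ is symmetric and positive. Hence $A_\theta$ is a constant $\lambda$. The map $\theta\mapsto u_\theta$ is continuous by dominated convergence, so
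\begin{equation}\label{eq:gram1}
\langle u_\theta,u_{\theta'}\rangle_\cH=\lambda\,m[\theta,\theta']\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
The diagonal shows that $\lambda\ge0$. The ODE $\dot\theta=\lambda(\theta^*-\theta)$ has the solution \eqref{eq:solution}, which stays in the interval $\Theta$. If $\lambda>0$, then \eqref{eq:gram1} makes $m[\cdot,\cdot]$ positive semidefinite, and Loewner's theorem gives \eqref{eq:thorin}.

Let $K$ be ISPD. Then $\lambda\neq0$ by Theorem~\ref{thm:exp}. If $\sum_jc_ju_{\theta_j}=0$ for distinct $\theta_j$, then $\sum_jc_j\rho_{\theta_j}\nabla T=0$. So $\sum_jc_je^{\theta_jz-\psi(\theta_j)}$ vanishes on an interval of values $z$, and every $c_j$ is zero. Thus \eqref{eq:loewner} has infinite rank, and $\nu$ has infinite support.

Finally, suppose that $\psi$ is finite on $\R$. Then $\psi'$ is holomorphic near $\R$ and real on $\R$. By analytic continuation it agrees, just above $\R$, with the right side of \eqref{eq:pick}. The Stieltjes inversion formula gives $\nu=0$, a contradiction.
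\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Suppose that such a family exists, and write it as \eqref{eq:expfam} with base density $h$. By \eqref{eq:closure}, $\lambda(T-m_0)=u_0\cdot\nabla V-\nabla\cdot u_0$ with $\lambda>0$. By \eqref{eq:rkhs} the right side is $o(V)$ at infinity. Since $\int e^{-V/2}<\infty$, all exponential moments of $T$ are finite. This contradicts Theorem~\ref{thm:thorin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Replacing $T$ by $-T$ does not change $K_{h,T}$, so assume $T'>0$. Let $Z,Z'$ be independent with density $p$. A change of variables gives, for measurable $\phi\ge0$,
\[
\iint\phi\,P\dif z\dif z'=\E\Bigl[(Z-Z')_+\int_0^{(Z-Z')_+}\phi(Z-s,Z'+s)\dif s\Bigr].
\]
Take $\phi=e^{\theta z+\theta'z'}$ with $\theta\ne\theta'$. On $\{Z>Z'\}$ the inner integral is $(e^{\theta'Z+\theta Z'}-e^{\theta Z+\theta'Z'})/(\theta'-\theta)$. Exchanging $Z$ and $Z'$ in the second term gives
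\begin{equation}\label{eq:laplace}
\iint e^{\theta z+\theta'z'}P\dif z\dif z'=\frac{\E\bigl[(Z-Z')e^{\theta'Z+\theta Z'}\bigr]}{\theta'-\theta}=e^{\psi(\theta)+\psi(\theta')}\,m[\theta,\theta'].
\end{equation}
This extends to $\theta=\theta'$ by continuity. On the other hand, with $z=T(x)$ and $z'=T(y)$,
\[
e^{\psi(\theta)+\psi(\theta')}\langle u_\theta,u_{\theta'}\rangle_\cH=\iint e^{\theta z+\theta'z'}K(x,y)h(x)h(y)\dif z\dif z'.
\]
By uniqueness of Laplace transforms, \eqref{eq:gram1} is equivalent to $K=\lambda K_{h,T}$ almost everywhere. We have seen that closure implies \eqref{eq:gram1}.

Conversely, assume \eqref{eq:gram1}. Define the nonnegative function
\[
v_\theta(x)=\frac1{\rho_\theta(x)}\int_x^\infty(T-m_\theta)\rho_\theta\dif y,
\]
so that $-(\rho_\theta v_\theta)'=(T-m_\theta)\rho_\theta$. For $\theta'\neq\theta$, the ratio $g=\rho_{\theta'}/\rho_\theta$ is monotone. Tonelli's theorem, applied on each side of the point where $T=m_\theta$, gives
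\[
\E_{\rho_\theta}[g'v_\theta]=\E_{\rho_\theta}[g\,(T-m_\theta)]=m_{\theta'}-m_\theta.
\]
Since $g'=(\theta'-\theta)T'g$, this says $\E_{\rho_{\theta'}}[v_\theta T']=m[\theta,\theta']$. By \eqref{eq:gram1}, $\E_{\rho_{\theta'}}[(u_\theta-\lambda v_\theta)T']=0$ for all such $\theta'$. Uniqueness of Laplace transforms gives $u_\theta=\lambda v_\theta$, which is \eqref{eq:closure} with $A_\theta=\lambda$.

Suppose that $K_{h,T}$ is positive semidefinite. Then so is $P$. Testing with truncated linear combinations of exponentials and using \eqref{eq:laplace}, we see that $m[\cdot,\cdot]$ is positive semidefinite. So $p$ is in the Thorin class.

Conversely, let $p$ be in the Thorin class. The Laplace transform of $p_r$ is $e^{\psi(\theta)}/|r-\theta|$ on $\Theta$. By \eqref{eq:loewner} and \eqref{eq:laplace}, the two sides of \eqref{eq:features} are nonnegative functions with the same Laplace transform on $\Theta\times\Theta$. They therefore agree almost everywhere, and the right side is positive semidefinite.
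\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sech}]
Take $h(x)=1/(\pi\cosh x)$ and $T(x)=x$. Then $e^{\psi(\theta)}=1/\cos(\pi\theta/2)$ and
\[
\psi'(\theta)=\frac\pi2\tan\frac{\pi\theta}2=\sum_{r\in2\mathbb Z+1}\Bigl(\frac1{r-\theta}-\frac1r\Bigr).
\]
So $h$ is in the Thorin class, with $\kappa=0$ and $\nu$ the counting measure on the odd integers. The identity $2\cosh a\cosh b=\cosh(a+b)+\cosh(a-b)$ turns \eqref{eq:kernel} into \eqref{eq:sech}.

The integrand in \eqref{eq:sech} is odd in $s$, so the lower limit can be replaced by $x-y$. Hence $K_1$ is real-analytic. By Theorem~\ref{thm:line} and continuity it is positive semidefinite. The bound
\[
\frac{\cosh^2x}{\cosh2x+\cosh s}\le\min\bigl(1,\,2e^{2|x|-s}\bigr)
\]
gives $K_1(x,x)=O(1+x^2)$, so Assumption~\ref{ass} holds for $|\theta|<1$. The proof of Theorem~\ref{thm:line} now gives closure with $\lambda=1$.

To see that $K_1$ is ISPD, let $\sigma\in L^1(w\dif x)$ satisfy $\int K_1(\cdot,y)\sigma(y)\dif y=0$. All terms of \eqref{eq:features} are nonnegative and $K_1(x,y)\le w(x)w(y)$, so Fubini's theorem gives
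\[
0=\iint K_1\sigma\sigma=\sum_r\Bigl(\int\frac{p_r}{h}\,\sigma\dif x\Bigr)^2.
\]
Thus $\int_0^\infty e^{-rs}S(s)\dif s=0$ for $r=3,5,7,\dots$, where
\[
S(s)=\int\frac{\cosh x}{\cosh(x-s)}\,\sigma(x)\dif x=\frac1{\cosh s}\sum_{j\ge0}\tanh^js\int\tanh^jx\;\sigma(x)\dif x.
\]
The function $S$ is continuous and $|S(s)|\le e^s\|\sigma\|_{L^1}$. The Weierstrass approximation theorem in the variable $e^{-2s}$ shows that $S=0$ on $(0,\infty)$. So $\int\tanh^jx\,\sigma(x)\dif x=0$ for all $j$. The same theorem in the variable $\tanh x$ gives $\sigma=0$.

For $d\ge2$ write $x=(x_1,\bar x)$. Let $\gamma$ be the standard Gaussian density on $\R^{d-1}$, let $\Phi$ be the feature map of the Gaussian RBF kernel there, and put $\bar\Phi=\int\Phi\gamma$. Define
\[
K_2(\bar x,\bar y)=1+\bigl\langle\Phi(\bar x)-\bar\Phi,\ \Phi(\bar y)-\bar\Phi\bigr\rangle,\qquad K(x,y)=K_1(x_1,y_1)\,K_2(\bar x,\bar y).
\]
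The kernel $K_2$ is bounded and real-analytic, with $K_2(\bar x,\bar x)\ge1$ and $\int K_2(\bar x,\bar y)\gamma(\bar y)\dif\bar y=1$. It is ISPD, because $\iint K_2\sigma\sigma=0$ forces first $\int\sigma=0$ and then $\int\Phi\sigma=0$.

The product $K$ is ISPD as well. Suppose that $K$ annihilates $\sigma$. Since $K_1$ is ISPD, for each $\bar x$ we have $\int K_2(\bar x,\bar y)\sigma(y_1,\bar y)\dif\bar y=0$ for almost every $y_1$. Using a countable dense set of points $\bar x$ and the fact that $K_2$ is ISPD, we get $\sigma=0$.

Finally, consider the family $\rho_\theta(x_1)\gamma(\bar x)$ with $T(x)=x_1$. Its velocity is $(u_\theta(x_1),0,\dots,0)$, where $u_\theta$ is the one-dimensional velocity. So \eqref{eq:closure} holds with $A_\theta=1$.
\end{proof}

\end{document}
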